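# The Price of Synchrony in Multi-armed Bandit Exploration: Tight Bounds under Sublinear Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best-arm identification when pulls share a divisible resource and a concave scaling function $\lambda$ determines their duration. Thananjeyan et al. (2021), who introduced this model, allow pulls to overlap arbitrarily but suggest that synchronous batches may suffice. We determine how much synchronous algorithms lose. First, we show that any algorithm for $n$ arms can be made synchronous with slowdown $O(\Gamma_\lambda(n))$, where $\Gamma_\lambda(n)$ is the value of an explicit optimization problem. Second, we prove matching hardness results against all synchronous algorithms. They hold for every $\lambda$ in the fixed deadline setting and for every power law in the fixed confidence setting. For $\lambda(m)=m^q$ with fixed $q<1$, the price of synchrony is $\Theta(\log^{1-q}n)$. For the worst scaling function, it is $\Theta(\log n/\log\log n)$ in both settings. The price is unbounded even for Gaussian arms whose suboptimal means are drawn independently.

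## 1 Introduction

In best-arm identification (BAI), an agent samples $n$ unknown reward distributions, called arms, and must name the one with the highest mean. Thananjeyan et al. (2021) study a version in which a divisible resource produces the samples. A pull that receives a fraction $1/M$ of the resource takes time $\lambda(M)$, where $\lambda$ is concave. A large share gives an early result, while many small shares give more results per unit time.

Take a cluster that runs stochastic simulations. Its operator can work *synchronously*, launching a batch and waiting for all of it before planning the next. The operator can also work *asynchronously*. For instance, part of the cluster may run a large, slow set of simulations while the rest runs a quick adaptive sequence of them.

Both algorithms of Thananjeyan et al. are synchronous. On the strength of a lower bound that covers asynchronous algorithms, they suggest that this may lose nothing in the fixed confidence setting. However, that bound assumes $\lambda(m)\ge\alpha_1m$, which excludes the sublinear power laws in their examples and experiments. Their upper bound also carries an extra factor $2^{\Theta(\sqrt{\log n})}$. This leaves open how close to optimal any synchronous algorithm can be.

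**Our contributions** answer this question through a quantity $\Gamma_\lambda(n)$. First, we convert any algorithm into a synchronous one with the same output distribution and slowdown $O(\Gamma_\lambda(n))$. Second, for power laws, we show that this slowdown is necessary in the fixed confidence setting, even for unit-variance Gaussian arms in unknown order. Third, we show that it is necessary for every $\lambda$ in the fixed deadline setting. Finally, we give a simple prior under which plain elimination, run on separate shares of the resource, beats every synchronous algorithm by a factor $\Omega(\log\log n)$.

### Related work

Parallel BAI has been studied with a fixed batch size (Jun et al., 2016), with delays (Grover et al., 2018), and with few rounds (Agarwal et al., 2017; Tao et al., 2019; Tuynman and Degenne, 2025). In these models the agent does not choose the duration of a pull. Kandasamy et al. (2018) and Begunov and Tyurin (2026) compare synchronous and asynchronous methods when computation times are random or workers differ in speed. There, synchronous methods lose time by waiting for stragglers. Here a synchronous batch leaves no resource idle, so the loss has a different cause. To our knowledge, no separation was known in the present model.

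We borrow several ideas. Parallel chains with geometrically varying task lengths give logarithmic gaps in scheduling (Augustine et al., 2006), and Salamon and Galpin (2009) study the slowdown from imposing structure on a task graph. A bandit algorithm is not bound by a task graph, so we must enforce the dependencies statistically. For this we combine noisy pointer chasing (cf. Nisan and Wigderson, 1993) with the cheat sheets of Aaronson et al. (2016). Our fixed confidence bound uses the cost of not knowing the gap, discovered by Farrell (1964), in a form close to that of Chen and Li (2015). Our last example uses pyramid-shaped priors like those of Tao et al. (2019).

## 2 Description of the Environment

There are $n\ge2$ arms with 1-sub-Gaussian rewards, means in $[0,1]$, and a unique best arm. We write $\Theta$ for the set of such instances and $\Delta_2$ for the gap between the two highest means.

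The known scaling function $\lambda:[0,\infty)\to[0,\infty)$ is an increasing concave bijection. A pull that is given a fraction $1/M$ of the resource holds it for time $\lambda(M)$ and then returns a reward. Its *work* is $\lambda(M)/M$. The fractions in use sum to at most one at all times. Algorithms may be randomized and may act at any time, based on the completed pulls.

An algorithm is *synchronous* if it runs a sequence of batches and acts only after the current batch has finished. Batch sizes and contents may be chosen adaptively. A batch of $m$ pulls takes time at least $\lambda(m)$, and an even split attains this, so we charge it exactly $\lambda(m)$.

Let $T(A,\theta)$ be the stopping time of algorithm $A$ on instance $\theta$. Let $\mathcal A_{\delta,\lambda}$ be the class of algorithms that return the best arm with probability at least $1-\delta$ on every $\theta\in\Theta$. The symbols $c,c_0,C,\Gamma_0$ denote positive universal constants, which we do not optimize.

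## 3 Fixed Confidence Setting

To see why asynchrony can help, let $\lambda(m)=\sqrt m$ and divide the resource into four equal lanes. Suppose the lanes perform adaptive steps of 1, 4, 16 and 64 pulls. These steps last 2, 4, 8 and 16 time units, so by time 16 the lanes complete 8, 4, 2 and 1 steps. Running the same steps one at a time with the whole resource takes time 32. With $K$ lanes the ratio is $\sqrt K$. Merging steps from different lanes into one batch saves only a constant factor (Lemma 1).

This motivates the following definition. A *ladder* is a list of *lanes* $(m_j,M_j)$, $j=1,\dots,K$, such that

$$1\le m_j\le M_j,\qquad \sum_j \frac{m_j}{M_j}\le1,\qquad \lambda(M_{j+1})\ge2\lambda(M_j).$$

Lane $j$ runs $m_j$ pulls at a time, each with a fraction $1/M_j$ of the resource. We call $\sum_j\lambda(m_j)/\lambda(M_j)$ the *value* of the ladder and define

$$\Gamma=\Gamma_\lambda(n)=\sup\Big\{\sum_{j=1}^K\frac{\lambda(m_j)}{\lambda(M_j)}\;:\;\text{ladders with }M_K\le nM_1\Big\}.$$

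Concavity forces $M_{j+1}\ge2M_j$, so $1\le\Gamma\le1+\log_2n$.

**Proposition 1.**

1. If $\lambda(m)=m^q$ with $q\in(0,1]$, then $\Gamma=(1+\lfloor q\log_2n\rfloor)^{1-q}$.
2. If $\lambda(m)=a+bm$ for $m\ge1$ (Amdahl's law), then $\Gamma\le3$.
3. If $\lambda(m)\ge\alpha_1m$ for $m\ge1$, then $\Gamma\le\lambda(1)/\alpha_1$.
4. $\sup_\lambda\Gamma_\lambda(n)=\Theta(\log n/\log\log n)$. The power law with $q=1/\log_2\log_2n$ attains this order.

### 3.1 An Algorithm for Synchronization

Algorithm 1 runs a given algorithm $A$ on a virtual clock and postpones physical sampling until $A$ needs a result. Fix a horizon $T\ge\lambda(1)$ and let $M^*=\lambda^{-1}(T)$. A pull of $A$ with fraction $1/M$ is *short* if $M\le M^*/n$. Any other pull has *class* $j\ge0$ if its duration lies in $(2^{-j-1}T,2^{-j}T]$. Pulls longer than $T$ cannot complete within the horizon.

> **Algorithm 1: Lazy Synchronization with horizon $T$**
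>
> 1. Let $u=\lceil M^*/n\rceil$. If $M^*\ge n$, draw $u$ samples of every arm in one batch and store them in per-arm buffers.
> 2. Advance $A$ until it stops or reaches virtual time $T$. Starting a pull has no physical effect. At equal times, process completions before starts.
> 3. When a pull completes with no sample attached:
>    - If it is short, attach a sample from its arm's buffer. If this empties the buffer, refill it with a batch of $u$ pulls.
>    - If it has class $j$, run one batch for all started class-$j$ pulls without a sample, and attach the results.
> 4. Show $A$ each attached sample at the virtual completion time of its pull.

If no deadline is known, we use horizons $\lambda(1),2\lambda(1),4\lambda(1),\dots$. Each call resumes the same virtual run, keeps the attached samples, and discards the buffers.

### 3.2 Upper Bound

**Theorem 1.** For every $\lambda$ and every algorithm $A$, there is a synchronous algorithm $A'$ with the following property. On every instance $\theta$, the two can be coupled so that they give the same output and, almost surely,

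$$T(A',\theta)\le36\,\Gamma_\lambda(n)\,T(A,\theta).$$

If $A$ has a deadline $T$, then $A'$ can be given the deadline $9\,\Gamma_\lambda(n)\,T$.

The slowdown does not depend on the gaps, the confidence level, or the running time of $A$.

**Proof sketch.** Batches of the same class are well separated in virtual time, so there are few of them. Their average sizes form a ladder, because $A$ obeys the resource constraint. The buffers serve all short pulls at constant overhead, which restricts the ladder to $M_K\le nM_1$. Appendix B gives the proof.

### 3.3 Lower Bound

**Theorem 2.** Let $\lambda(m)=m^q$ and suppose $\Gamma_\lambda(n)\ge\Gamma_0$. There are an algorithm $A\in\mathcal A_{1/n,\lambda}$ and a finite family $\Theta_0\subset\Theta$ of unit-variance Gaussian instances, closed under permuting the arms, such that

$$\mathbb E\,T(A,\theta)\le C\,\lambda(\Delta_2^{-2}\ln n)\qquad\text{for all }\theta\in\Theta_0.$$

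In contrast, every synchronous $B\in\mathcal A_{0.1,\lambda}$ satisfies

$$\mathbb E\,T(B,\theta)\ge c\,\Gamma_\lambda(n)\,\lambda(\Delta_2^{-2}\ln n)\qquad\text{for some }\theta\in\Theta_0.$$

The constants do not depend on $q$. Hence Theorem 1 is tight for every power law and, by Proposition 1, in the worst case over $\lambda$. When $\Gamma<\Gamma_0$, Theorem 1 already gives a constant slowdown.

**Proof sketch.** The suboptimal means encode one chain of pointers for each lane of a ladder. Together, the ends of the chains locate a hidden bit. An asynchronous algorithm follows all chains at once, while a synchronous one learns almost nothing about the bit until it has spent $\Omega(\Gamma)$ times as long. We repeat this code at many precisions, and each bit says whether $\Delta_2$ lies at that precision. An algorithm that reads the bits needs only one test of the top two arms. An algorithm that cannot read them must spread its error probability over all the precisions. Appendices C and D give the proof.

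**Comparison to prior work.** Theorem 2 is consistent with the theorems of Thananjeyan et al. Under their extra assumption, Proposition 1 bounds the price by $\lambda(1)/\alpha_1$, a factor absorbed by the constant in their lower bound. Without that assumption, no refinement of their racing algorithm that remains synchronous can be within a constant of every asynchronous algorithm. Our family is engineered and includes extremely small gaps. The power-law examples in the next section have inverse polynomial gaps.

## 4 Fixed Deadline Setting

Under a deadline, Theorem 1 is tight for every scaling function.

**Theorem 3.** Let $\lambda$ be arbitrary and suppose $\Gamma_\lambda(n)\ge\Gamma_0$. There are a time $T$ and a finite family of instances in $\Theta$ such that:

1. Some algorithm with deadline $T$ errs with probability at most $1/n$ on every member.
2. Every synchronous algorithm with deadline $c\,\Gamma_\lambda(n)\,T$ errs with probability at least $0.45$ on some member.

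For power laws, the arms can be unit-variance Gaussians with $\Delta_2\ge n^{-3}$.

These instances again use the hidden bit. Our last result shows that an unbounded separation needs no such encoding. It is enough that the arms fall into known groups, such as model families, with different distributions of gaps.

**Theorem 4.** Let $n$ be sufficiently large and let $\lambda(m)=m^q$ with $q=1/\log_2\log_2n$. There are a time $T$ and a prior on unit-variance Gaussian instances, with independent means given the index of the best arm, such that:

1. An elimination algorithm with deadline $T$ succeeds with probability at least $1-1/n$.
2. Every synchronous algorithm with deadline $c\,T\log\log n$ succeeds with probability at most $1/10$.

Both theorems are proved in Appendix E.

## 5 Summary

An asynchronous algorithm can operate at many trade-offs between latency and throughput at once, while a synchronous one must visit them in turn. The quantity $\Gamma_\lambda(n)$ bounds the resulting loss. The bound is tight for every $\lambda$ under a deadline and for every power law under fixed confidence. We leave open the fixed confidence price for other individual scaling functions, and the exact price for independent means.

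## References

- Aaronson, S., Ben-David, S., and Kothari, R. Separations in query complexity using cheat sheets. *STOC*, 2016.
- Agarwal, A., Agarwal, S., Assadi, S., and Khanna, S. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*, 2017.
- Augustine, J., Banerjee, S., and Irani, S. Strip packing with precedence constraints and strip packing with release times. *SPAA*, 2006.
- Begunov, G. and Tyurin, A. Do we need asynchronous SGD? On the near-optimality of synchronous methods. arXiv:2602.03802, 2026.
- Chen, L. and Li, J. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.
- Farrell, R. H. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 1964.
- Grover, A., et al. Best arm identification in multi-armed bandits with delayed feedback. *AISTATS*, 2018.
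- Jun, K.-S., Jamieson, K., Nowak, R., and Zhu, X. Top arm identification in multi-armed bandits with batch arm pulls. *AISTATS*, 2016.
- Kandasamy, K., Krishnamurthy, A., Schneider, J., and Póczos, B. Parallelised Bayesian optimisation via Thompson sampling. *AISTATS*, 2018.
- Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- Nisan, N. and Wigderson, A. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.
- Salamon, A. Z. and Galpin, V. Bounds on series-parallel slowdown. arXiv:0904.4512, 2009.
- Tao, C., Zhang, Q., and Zhou, Y. Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits. *FOCS*, 2019.
- Thananjeyan, B., Kandasamy, K., Stoica, I., Jordan, M. I., Goldberg, K., and Gonzalez, J. E. Resource allocation in multi-armed bandit exploration: Overcoming sublinear scaling with adaptive parallelism. *ICML*, 2021. arXiv:2011.00330.
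- Tuynman, A. and Degenne, R. The batch complexity of bandit pure exploration. arXiv:2502.01425, 2025.

## A Properties of the Scaling Function

Since $\lambda$ is concave and $\lambda(0)=0$, the ratio $\lambda(m)/m$ is nonincreasing. Hence $\lambda$ is subadditive, and $\lambda(am)\le a\lambda(m)$ for $a\ge1$. The next lemma limits the progress that one batch can make on several lanes.

**Lemma 1.** Let $b_1,\dots,b_k>0$ be such that the numbers $\lambda(b_j)$ differ pairwise by a factor of at least 2. If $p_j\ge0$ and $\sum_jp_j\le p$, then

$$\sum_j\lambda(b_j)\min\{1,p_j/b_j\}\le3\lambda(p).$$

*Proof.* Assume $p>0$. The terms with $b_j\le p$ sum to at most $2\lambda(p)$, by comparison with a geometric series. Each other term is at most $p_j\lambda(b_j)/b_j\le p_j\lambda(p)/p$. ∎

**Proof of Proposition 1.**

(1) Here $M_{j+1}\ge2^{1/q}M_j$, so $K\le1+\lfloor q\log_2n\rfloor$. By concavity, the value $\sum_j(m_j/M_j)^q$ is at most $K^{1-q}$. Equality holds for $M_j=K2^{(j-1)/q}$ and $m_j=M_j/K$.

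(2) The value is at most $\sum_ja/\lambda(M_j)+\sum_jm_j/M_j\le2+1$.

(3) Each term is at most $\lambda(1)m_j/(\alpha_1M_j)$.

(4) Fix $s\ge2$. At most $s$ lanes have $m_j\ge M_j/s$, and each contributes at most 1. Cover $[M_1,nM_1]$ by $1+\lfloor\log_sn\rfloor$ intervals of the form $[a,sa)$. The remaining lanes with $M_j\in[a,sa)$ have $m_j<a$, so together they contribute at most $\lambda(a)\sum1/\lambda(M_j)\le2$. Thus $\Gamma\le s+2+2\log_sn$, and $s=\sqrt{\log_2n}$ gives the upper bound. For $q=1/\log_2\log_2n$, part (1) gives $\Gamma\ge(q\log_2n)^{1-q}\ge\frac12q\log_2n$. ∎

## B Proof of the Upper Bound

The choice of which sample to attach to a pull depends only on the virtual history of $A$. It never depends on a value that $A$ has not seen, and no sample is shown twice. Hence the virtual run has the law of a true run. It remains to bound the physical time of one call with horizon $T$.

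**Short pulls.** The initial batch, if there is one, has $nu\le2M^*$ pulls and takes time at most $2T$. Each refill takes time $\lambda(u)$. Charge it to the $u$ completed short pulls that emptied the buffer. Each of them has $M\le u$, and hence work at least $\lambda(u)/u$. Completed pulls have total work at most $T$, so the refills take total time at most $T$.

**Other pulls.** Let $t_j=2^{-j}T$ and $M_j=\lambda^{-1}(t_j)$. A nonempty class has $M_j\ge1$ and $M^*/n<M_j\le M^*$.

The pull that triggers a class-$j$ batch started no earlier than the previous class-$j$ batch of the call, and it lasted more than $t_j/2$. So there are at most $k_j=2T/t_j$ such batches. Write their total size as $k_jm_j$. After padding with empty batches, Jensen's inequality bounds their total time by

$$k_j\lambda(m_j)=2T\,\frac{\lambda(m_j)}{\lambda(M_j)}.$$

The virtual pulls served by these batches, over all classes, start by time $T$ and last at most $T$. Their total work is therefore at most $2T$. A class-$j$ pull has work at least $t_j/M_j$, so $\sum_jm_j/M_j\le1$.

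Consequently, the classes with $m_j\ge1$, listed in reverse order, form a ladder of value at most $\Gamma$. The other nonempty classes contribute at most $\sum_j\lambda(1)/t_j\le2$, because $t_j\ge\lambda(1)$.

**Total.** One call takes time at most $3T+2T(\Gamma+2)\le9\Gamma T$, which proves the deadline claim. If $A$ stops before time $\lambda(1)$, no samples are needed. Otherwise, the horizons used by the doubling scheme sum to at most $4T(A,\theta)$. This proves Theorem 1. ∎

## C Hiding a Bit from Synchronous Algorithms

We use three standard facts (see, e.g., Kaufmann et al., 2016).

- If two adaptive experiments differ only in the means of unit-variance Gaussian observations, their KL divergence is half the expected sum of the squared differences. The expectation is under the first experiment.
- $\mathrm{TV}(P,P')\le\sqrt{\mathrm{KL}(P\|P')/2}$ (Pinsker's inequality).
- $\mathrm{KL}(P\|P')\ge P(G)\ln(1/P'(G))-\ln2$ for every event $G$.

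Set $w=n^{1/100}$ and $\kappa=40\ln n$. We assume $\Gamma\ge\Gamma_0$. Since $\Gamma\le1+\log_2n$, taking $\Gamma_0$ large makes $n$ exceed any required constant.

### C.1 Choosing the Lanes

**Lemma 2.** There are positive integers $m_0,\dots,m_k$ and $r_1,\dots,r_k$, and a number $D$, such that the following hold with $t=4\lambda(m_0)$ and $N=\lambda^{-1}(D)$.

- (a) Within time $t$, one can run $k$ lanes side by side, with lane $j$ making $r_j$ consecutive steps of $m_j$ pulls, and then one step of $m_0$ pulls.
- (b) The numbers $\lambda(m_1),\dots,\lambda(m_k)$ differ pairwise by a factor of at least 2.
- (c) $\sum_jr_j\le2w$, and $N/w^2\le m_j\le N$ for $0\le j\le k$.
- (d) $c_0\Gamma t\le D\le\frac1{1000}\sum_{j\ge1}r_j\lambda(m_j)$.

*Proof.* Take a ladder with $M_K\le nM_1$ and value at least $\Gamma/2$. Cover $[M_1,nM_1]$ by 100 intervals of ratio $w$. The lanes with $M_j$ in one of these intervals have value $V\ge\Gamma/200$. Keep only these lanes, of which there are at most $1+\log_2w\le w$. Let $M^+$ be their largest $M_j$.

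Delete the top $\lceil\log_2V\rceil$ lanes. The remaining value is at least $V/2$, and now $\lambda(M_j)\le\lambda(M^+)/V$. Increase each $m_j$ to $\lceil\max\{m_j,M_j/w\}\rceil$. This is at most $2m_j+M_j/w$, so afterwards $\sum_jm_j/M_j\le3$.

Group the lanes by $\lfloor\log_2\lambda(m_j)\rfloor$. In each group, keep the lane with the smallest $M_j$, which carries at least a quarter of the group's value. Then keep either the even groups or the odd groups, whichever have more value. This gives (b) and leaves value at least $V/16$.

Let $\widehat M$ be the largest remaining $M_j$, and put

$$\tau=\lambda(\widehat M),\qquad m_0=\lceil\widehat M\rceil,\qquad r_j=\lfloor\tau/\lambda(M_j)\rfloor,\qquad D=\tau V/32000.$$

Giving each pull of lane $j$ the fraction $1/(3M_j)$ is feasible and finishes all lanes by time $3\tau$. This proves (a). Since $\sum_jr_j\lambda(m_j)\ge\tau V/32$ and $t\le8\tau$, (d) holds.

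The numbers $\tau/\lambda(M_j)$ are at most $w$ and differ pairwise by a factor of at least 2, so $\sum_jr_j\le2w$. Next, $D\le\tau V\le\lambda(M^+)$ gives $N\le M^+\le w^2m_j$. Finally, $\lambda(m_j)\le t\le D$ when $\Gamma_0$ is large. This proves (c). ∎

### C.2 The Code

Let $F$ be a power of two with $w^{40}\le F<2w^{40}$. Let $h_x\in\{\pm1\}^F$, for $x\in\mathbb Z_F$, be the rows of a Hadamard matrix.

A *cell* consists of $F$ coordinates, and a *layer* consists of $F$ cells indexed by $\mathbb Z_F$. Lane $j$ has layers $(j,0),\dots,(j,r_j-1)$, and there is one additional *final layer*. In total there are at most $(2w+1)F^2\le n-2$ coordinates. We pad with zeros to get exactly $n-2$.

The code has a *scale* $z$, which is a positive multiple of $F$. Set

$$\varepsilon_j=\sqrt{\frac{\kappa}{zm_j}}\quad(j\ge1),\qquad\varepsilon_0=\sqrt{\frac{w^3}{zm_0}}.$$

By Lemma 2(c),

$$\frac1{zN}\le\varepsilon_j^2\le\frac{w^5}{zN}\qquad(0\le j\le k).\tag{1}$$

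Given *pointers* $x_{j,1},\dots,x_{j,r_j}\in\mathbb Z_F$, with $x_{j,0}=0$, and a bit $y$, define the codeword $v\in\mathbb R^{n-2}$ as follows.

- In layer $(j,s)$, cell $x_{j,s}$ is *marked* and holds $\varepsilon_jh_{x_{j,s+1}}$.
- In the final layer, cell $\sum_jx_{j,r_j}$ is marked, and all its coordinates equal $y\varepsilon_0$.
- All other coordinates are zero.

A *probe* of a coordinate returns its value plus independent $\mathcal N(0,1)$ noise.

The *reader* follows each chain from cell 0. In lane $j$, it spreads $zm_j$ probes evenly over the current cell. It takes as the next pointer the $x$ whose row $h_x$ has the largest inner product with the empirical means. After finishing all chains, it spreads $zm_0$ probes over the indicated final cell. It returns 1 if their average exceeds $\varepsilon_0/2$, and 0 otherwise.

**Lemma 3.** The reader returns $y$ with probability at least $1-2n^{-9}$.

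*Proof.* In a marked cell of a lane, the normalized inner products are independent unit-variance Gaussians. The correct one has mean $\sqrt\kappa$ and the others have mean 0. So a step fails with probability at most $Fe^{-\kappa/4}=Fn^{-10}$, and there are at most $2w$ steps. The final test fails with probability at most $e^{-w^3/8}$. ∎

Suppose $\lambda(m)=m^q$ and each probe is one pull. Dividing all fractions in Lemma 2(a) by $z$ shows that the reader runs in time $z^qt$.

### C.3 Batches Do Not Reveal the Bit

**Lemma 4.** Let the pointers be independent and uniform. Consider a procedure that probes in batches whose sizes $p_1,p_2,\dots$ always satisfy $\sum_i\lambda(p_i/z)\le D$. The laws of its transcript under $y=0$ and $y=1$ are within $2w^{-2}$ in total variation.

*Proof.* By subadditivity, the procedure makes at most $zN$ probes. Let $P_y$ be the joint law of the pointers and the transcript. We compare both $P_0$ and $P_1$ with a censored experiment $Q$.

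In $Q$, lane $j$ has a hidden counter $s_j$, initially 0. Probes to the marked cell of layer $(j,s)$ are *censored* if $s>s_j$ at the start of the batch. Probes to the marked final cell are always censored. Censored probes return pure noise, and all other probes are answered truthfully.

After a batch, $s_j$ increases by one if $s_j<r_j$ and the marked cell of layer $(j,s_j)$ has received at least $zm_j/200$ probes since the counter took its current value. The law $Q$ does not depend on $y$.

**Step 1: some counter stays below $r_j$.** Let $p_{ij}$ be the number of probes of batch $i$ in lane $j$. Different increments of $s_j$ use disjoint sets of batches. So if $s_j$ reaches $r_j$, then

$$\sum_i\min\{1,p_{ij}/(zm_j)\}\ge r_j/200.$$

Suppose this holds for all $j$. Multiply by $\lambda(m_j)$, sum over $j$, and apply Lemma 1 to each batch. We obtain $\sum_jr_j\lambda(m_j)\le600D$, which contradicts Lemma 2(d).

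**Step 2: few probes are censored.** For $1\le s\le r_j$, define the *target* of $(j,s)$ to be the marked cell of layer $(j,s)$ if $s<r_j$, and the marked final cell if $s=r_j$. Let $Y_{j,s}$ count the probes to this target in batches that start with $s_j<s$. By Step 1, every censored probe is counted by some $Y_{j,s}$.

Fix $(j,s)$ and condition on all pointers except $\xi=x_{j,s}$. The index of the target is a bijective function of $\xi$. Stop the transcript once the procedure has chosen the batch that raises $s_j$ to $s$, before that batch is answered. If there is no such batch, keep the whole transcript. This stopping rule does not involve $\xi$. The stopped transcript and $\xi$ together determine $Y_{j,s}$.

The law of the stopped transcript depends on $\xi$ only through the truthful answers from the marked cell of layer $(j,s-1)$. There are fewer than $zm_j/200$ of these. Let $Q_0$ be the law in which they too are pure noise. Under $Q_0$, the stopped transcript is independent of the uniform pointer $\xi$, so

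$$\mathbb E_{Q_0}Y_{j,s}^2\le zN\,\mathbb E_{Q_0}Y_{j,s}\le(zN)^2/F.$$

Let $X_l$ denote those answers and $a_l=\pm\varepsilon_j$ their means under $Q$. The likelihood ratio $\Lambda=dQ/dQ_0$ satisfies

$$\Lambda^2=\exp\Big(\sum_l(2a_lX_l-2a_l^2)\Big)\exp\Big(\sum_la_l^2\Big).$$

The first factor is a $Q_0$-martingale stopped at a bounded time, so it has mean one. The second is at most $e^{\kappa/200}=w^{20}$. By the Cauchy–Schwarz inequality,

$$\mathbb E_QY_{j,s}\le w^{10}\,zN/\sqrt F\le zNw^{-10}.$$

**Step 3: conclusion.** The experiments $Q$ and $P_y$ differ only on censored probes. By (1) and Step 2,

$$\mathrm{KL}(Q\|P_y)\le\frac12\cdot\frac{w^5}{zN}\cdot2w\cdot zNw^{-10}=w^{-4}.$$

Pinsker's inequality and the triangle inequality complete the proof. ∎

## D Proof of the Lower Bound in the Fixed Confidence Setting

### D.1 The Instances

Let $L=\lceil\exp(w^{5/2})\rceil$. For $s\ge0$, define

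$$z_s=Fn^{6s+6},\quad\eta_s=(z_sN)^{-1/2},\quad\gamma_s=\sqrt{\frac{4\kappa}{z_sm_0}},\quad t_s=z_s^qt,\quad D_s=z_s^qD.$$

Then $\eta_0\le n^{-3}$, $\eta_{s+1}=\eta_s/n^3$, and $\eta_s^2\le\gamma_s^2\le4\kappa w^2\eta_s^2$. By (1), a nonzero codeword entry at scale $z_s$ has magnitude in $[\eta_s,w^3\eta_s]$. This magnitude depends only on $s$ and the coordinate.

An instance of *level* $\ell\in\{1,\dots,L\}$ is specified by codewords $v^1,\dots,v^\ell$. Here $v^s$ has scale $z_s$, arbitrary pointers, and bit $\mathbf 1\{s=\ell\}$. The arms are unit-variance Gaussians with means

$$\mu_i=\frac i{2n}+\sum_{s\le\ell}v_i^s\quad(i\le n-2),\qquad\mu_{n-1}=\frac34,\qquad\mu_n=\frac34+\gamma_\ell.$$

Let $\Theta_0$ consist of all permutations of these instances. The first $n-2$ means lie in $[0,1/2]$, so $\Delta_2=\gamma_\ell$ and

$$t_\ell/640\le\lambda(\Delta_2^{-2}\ln n)\le t_\ell/4.\tag{2}$$

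For $s\ge1$, let $\mathcal C_s$ be the set of possible values of $i/(2n)+\sum_{1\le s'<s}v_i^{s'}$. Each point determines $i$, and distinct points are at least $\eta_{s-1}/2$ apart. For different $i$, this follows from the spacing $1/(2n)$. For equal $i$, the first differing term $s'$ contributes at least $\eta_{s'}$, while all later terms contribute at most $4w^3\eta_{s'+1}\le\eta_{s'}/2$.

### D.2 The Asynchronous Algorithm

In stage $s=1,2,\dots$, algorithm $A$ does the following, using fresh samples in each step.

1. Pull every arm $u_s=z_sm_0/n$ times. Let $\rho_s=\sqrt{2\ln(8n^2s^2)/u_s}$. Let $S$ contain the arms whose empirical means are within $2\rho_s$ of the highest. If $|S|=1$, return that arm.
2. Go to the next stage unless $|S|=2$, $s\le L$, and the test in step 3 is still unused. Round the empirical mean of each arm outside $S$ to the nearest point of $\mathcal C_s$, which assigns it a coordinate. If these coordinates are distinct, run the reader at scale $z_s$. To probe a coordinate, pull its arm and subtract the rounded value.
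3. If the reader returns 1, *test* the two arms of $S$ by pulling each $z_sm_0$ times. If their empirical means differ by at least $\gamma_s/2$, return the higher one.

Stage $s$ takes time at most $t_s/4+t_s+t_s/2\le2t_s$.

**Correctness.** Consider any $\theta\in\Theta$. With probability at least $1-1/(2n)$, every step 1 estimate in every stage $s$ is within $\rho_s$ of its mean. Then $S$ always contains the best arm, and $A$ stops because $\rho_s\to0$. The test is used at most once, and it rejects the best arm with probability at most $e^{-\kappa/4}=n^{-10}$. Hence $A\in\mathcal A_{1/n,\lambda}$.

**Time complexity.** Consider an instance of level $\ell$. Step 1 estimates have standard deviation $u_s^{-1/2}\le n\eta_s$. So, except with probability $2nLe^{-n^2/2}$, they are within $n^2\eta_s$ of their means in all stages $s\le\ell$. In that case $S$ contains only arms among the top two. The rounding is also correct, since $n^2\eta_s+2w^3\eta_s<\eta_{s-1}/4$.

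Suppose the rounding is correct in a stage $s<\ell$. Then every probe of the final layer has mean at most $2w^3\eta_{s+1}\le\varepsilon_0/4$, where $\varepsilon_0$ is taken at scale $z_s$. Whichever cell it selects, the reader returns 1 with probability at most $e^{-w^3/32}$.

In stage $\ell$, the reader sees exactly $v^\ell$, so Lemma 3 applies. The test then ends the run except with probability $n^{-10}$. Altogether, stage $\ell+1$ is reached with probability at most

$$2nLe^{-n^2/2}+Le^{-w^3/32}+3n^{-9}\le n^{-8}.$$

In stage $\ell+i$ with $i\ge1$, the standard deviation is at most $n^{1-3i}\gamma_\ell$, and $\rho_{\ell+i}\le\gamma_\ell/8$. Step 1 therefore ends the run unless some estimate errs by more than $\gamma_\ell/4$. This has probability at most $2n\exp(-n^{6i-2}/32)\le n^{-8(i+1)}$. So stage $\ell+i$ is reached with probability at most $n^{-8i}$ for every $i\ge1$.

Since $\Gamma>1$, Proposition 1 gives $n^q\ge2$. Thus $t_{s+1}/t_s=n^{6q}\in[2,n^6]$, and

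$$\mathbb E\,T(A,\theta)\le4t_\ell+2t_\ell\sum_{i\ge1}n^{-2i}\le5t_\ell.$$

With (2), this proves the first claim of Theorem 2.

### D.3 Synchronous Algorithms

Let $B\in\mathcal A_{0.1,\lambda}$ be synchronous. Suppose, for a contradiction, that on every instance of every level $\ell$, it stops by time $D_\ell$ with probability at least $0.9$.

Let $P^\gamma$ be the law of its run on the following random instance. The first $n-2$ arms carry codewords at all $L$ scales, with independent uniform pointers and all bits equal to 0. The last two means are $3/4$ and $3/4+\gamma$.

Fix $\ell$, and halt $B$ before any batch that would end after time $D_\ell$. Its batch sizes satisfy $\sum_i\lambda(p_i/z_\ell)\le D$, and it makes at most $\eta_\ell^{-2}$ pulls. Start from an unpermuted level-$\ell$ instance with uniform pointers, and make two changes.

- Set the bit of $v^\ell$ to 0. By Lemma 4, applied conditionally on the other codewords, this costs at most $2w^{-2}$ in total variation.
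- Add the codewords at scales $z_{\ell+1},\dots,z_L$. Each mean moves by at most $2w^3\eta_{\ell+1}$, so the KL divergence is at most $2w^6/n^6$.

The resulting law is $P^{\gamma_\ell}$. Under it, $B$ stops by $D_\ell$ with probability at least $0.85$. By correctness, it does so and returns arm $n$ with probability at least $0.75$.

Up to time $D_{\ell-1}$, the divergence between $P^{\gamma_\ell}$ and $P^{-\gamma_\ell}$ is at most $2\gamma_\ell^2/\eta_{\ell-1}^2\le8\kappa w^2/n^6$. Returning arm $n$ is an error under $P^{-\gamma_\ell}$. So under $P^{\gamma_\ell}$, the probability of returning it by time $D_{\ell-1}$ is at most $0.15$.

Let $G_\ell$ be the event that $B$ stops in $(D_{\ell-1},D_\ell]$. We have shown that $P^{\gamma_\ell}(G_\ell)\ge1/2$. Up to time $D_\ell$, we have $\mathrm{KL}(P^{\gamma_\ell}\|P^0)\le2\kappa w^2$, and hence

$$P^0(G_\ell)\ge\tfrac14e^{-4\kappa w^2}.$$

The events $G_1,\dots,G_L$ are disjoint, so $L\le4e^{4\kappa w^2}$. This contradicts the choice of $L$ for large $n$.

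Therefore some instance, of some level $\ell$, has $\mathbb E\,T(B,\theta)\ge D_\ell/10\ge c_0\Gamma t_\ell/10$. With (2), this proves Theorem 2. ∎

## E Proofs of the Lower Bounds in the Fixed Deadline Setting

### E.1 Proof of Theorem 3

Use the code at scale $z=F$, with one instance for each choice of pointers and bit. Each cell becomes one arm. A pull of that arm probes each of its $F$ coordinates once, and reports the result through a fixed Borel isomorphism from $\mathbb R^F$ to $[0,1/2]$.

Two further arms are unit-variance Gaussians with means $3/4$ and $3/4+(2y-1)\Delta$, where $\Delta=1/(100\sqrt{zN})$. Any remaining arms have mean 0. Thus $y$ determines the best arm.

A step of the reader in lane $j$ now takes $m_j$ pulls, and its final step takes $m_0$ pulls. By Lemmas 2(a) and 3, it finds the best arm by time $T=t$ with error at most $1/n$.

A synchronous algorithm with deadline $D\ge c_0\Gamma T$ satisfies the hypothesis of Lemma 4. With uniform pointers, changing the bit in the codeword costs at most $2w^{-2}$ in total variation. Changing the sign of $\Delta$ has KL divergence at most $2zN\Delta^2$, so it costs at most $0.01$. The transcripts for the two values of $y$ are therefore within $0.1$ in total variation, and the average error is at least $0.45$.

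For $\lambda(m)=m^q$, take $z=Fn$ instead, and make coordinate $i$ a unit-variance Gaussian arm with mean $1/4+v_i\in[0,1/2]$. The same argument applies with times $z^qt$ and $z^qD$. Starting Lemma 2 from the ladder in the proof of Proposition 1(1) gives $N\le n^2$, and hence $\Delta\ge n^{-3}$. ∎

### E.2 Proof of Theorem 4

This proof does not use the code, and we redefine its parameters. Let $g=\log_2n$, so that $\lambda(gm)=2\lambda(m)$. Put

$$k=\lfloor\tfrac12\log_2g\rfloor,\quad R=g^{2k+5},\quad M=n^2,\quad m_j=Mg^{-j},\quad r_j=2^j\qquad(1\le j\le k).$$

Then $r_j\lambda(m_j)=\lambda(M)$, $r_j\le\sqrt g$, and $R^{r_j}\le\sqrt n$ for large $n$.

**The prior.** Form $k$ groups of $n'=\lfloor n/k\rfloor$ arms, and give any leftover arms mean 0. Each arm of group $j$ independently draws a level in $\{0,\dots,r_j\}$, with $\Pr(\text{level}\ge s)=R^{-s}$. At level $s$, its mean is $1-\Delta_{j,s}$, where

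$$\Delta_{j,s}^{-2}=m_jR^s/n'.$$

Call the resulting law $W$. To obtain the prior, choose one grouped arm uniformly and give it level $\infty$ and mean 1.

Since $n'R^{-s}\ge n^{1/3}$, Chernoff's bound gives the following except with probability $n^{-2}$, even if one arm's level is changed. For all $j$ and $s$, group $j$ has at most $2n'R^{-s}$ arms of level at least $s$, and at least $n'R^{-s}/2$ arms of level exactly $s$.

**The asynchronous algorithm.** Give each group a $1/k$ share of the resource. In step $s=0,\dots,r_j$, group $j$ pulls each surviving arm $\lceil32\Delta_{j,s}^{-2}\ln n\rceil$ times. It discards those with empirical mean below $1-\Delta_{j,s}/2$.

In step $s$, the best arm is discarded with probability at most $n^{-4}$, and a level-$s$ arm is kept with probability at most $n^{-4}$. So with probability at least $1-1/n$, only the best arm survives and every step of group $j$ uses at most $g^2m_j$ pulls. Such a step takes time at most $\lambda(kg^2m_j)\le8\lambda(m_j)$. On this event, all groups finish by $T=16\lambda(M)$.

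**Few groups can finish synchronously.** Consider a synchronous algorithm with deadline $D=k\lambda(M)/1000$. Since $D\le\lambda(g^kM)$, it makes at most $g^kM\le g^{2k}m_j$ pulls.

Give group $j$ a counter $s_j$, initially 0. After a batch, increase it by one if $s_j<r_j$ and the group's arms of level at least $s_j$ have received at least $b_j=m_j/g^5$ pulls since the counter took its current value. The period with $s_j=s$ is *phase* $s$. The group *finishes* when $s_j=r_j$.

We have $r_j\lambda(b_j)=\lambda(M)/32$. Applying Lemma 1 as in Step 1 of Lemma 4 shows that, on every run, at most $96D/\lambda(M)=0.096k$ groups finish.

**Success requires finishing.** Fix $j$ and tag a uniformly chosen arm of group $j$. Let $W_s$ be the law of the experiment when the tagged arm is given level $s$ and all other arms follow $W$. Thus $W_\infty$ is the prior conditioned on the best arm lying in group $j$.

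Put $u_s=\Delta_{j,s}^{-2}/g^3$. For $s<r_j$, let $B_s$ be the event that phase $s$ begins with the tagged arm pulled at most $u_s$ times, and that one of the following happens:

1. The arm receives more than $u_s$ pulls in the batches of phase $s$ that do not end the phase.
2. It receives more than $u_{s+1}/2$ pulls in the batch that ends the phase.
3. The algorithm stops during the phase and returns it.

Under $W_s$, given all levels and the run, the tag is uniform among the group's level-$s$ arms. When there are at least $n'R^{-s}/2$ of them, Markov's inequality bounds the first two probabilities by $2g^{-2}$ and $4g^{-2}$. The third is at most $2n^{-1/3}$.

The event $B_s$ is decided before more than $2u_s$ rewards of the tagged arm are observed. Until then, the counter treats that arm identically under $W_s$ and $W_\infty$. The KL divergence for these rewards is at most $u_s\Delta_{j,s}^2=g^{-3}$. Hence $W_\infty(B_s)\le2g^{-3/2}$, and the probability that any $B_s$ occurs is at most $2/g$.

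Suppose no $B_s$ occurs. Since $2u_s+u_{s+1}/2\le u_{s+1}$, induction shows that every phase $s$ that is reached begins with at most $u_s$ pulls of the tagged arm. Success then requires group $j$ to finish, with at most $u_{r_j}$ pulls of the tagged arm by that time. By the same divergence bound,

$$W_\infty(\text{success})\le W_{r_j}(\text{group }j\text{ finishes})+3/g.$$

Finally, forget the tag. Then $W_{r_j}$ has density $X/\mathbb E_WX$ with respect to $W$, where $X$ is the number of level-$r_j$ arms in group $j$. Under $W$, this number is binomial, so the total variation distance is at most $(\mathbb E_WX)^{-1/2}\le n^{-1/6}$. Averaging over $j$, the success probability is at most

$$\frac1k\sum_jW(\text{group }j\text{ finishes})+\frac3g+n^{-1/6}\le0.096+o(1).$$

This is at most $1/10$ for large $n$. Since $D=kT/16000=\Omega(T\log\log n)$, the theorem follows. ∎
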